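\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\thb}{\bm{\theta}}
\newcommand{\hv}{\bm{h}}
\newcommand{\ez}{\bm{e}^{(0)}}
\newcommand{\one}{\bm{1}}
\newcommand{\Et}{\widetilde{E}}
\newcommand{\yt}{\widetilde{y}}
\newcommand{\Tex}{T_{\mathrm{ex}}}
\newcommand{\Tap}{T_{\mathrm{ap}}}
\newcommand{\Mn}{\mathbb{M}_{n_0}}
\newcommand{\sgnorm}[1]{\|#1\|_{\psi_2}}
\DeclareMathOperator{\lip}{Lip}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{exa}{Example}

\title{Convergence of iterated Bayesian updates:\\
a short proof via posterior odds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
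\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Amini and Nguyen for
Bayesian updates that alternate with a nonexpansive map of the probability
simplex. The proof follows the odds against the limiting state. The map
multiplies these odds by at most its Lipschitz constant, and the Bayes rule
multiplies them by at most the largest likelihood ratio. A Chernoff bound
then gives the full theorem, with an explicit constant. We also give a
self-contained derivation of its application to exact and approximate
inference for multiple change points.
\end{abstract}

\section{Introduction}
Many sequential inference procedures alternate between two steps. The
current posterior is passed through a deterministic map, which represents
the dynamics of the model or an approximation, and the result is reweighted
by the likelihood of a new observation. Amini and Nguyen~\cite{AN} studied
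such procedures as iterated random functions. Their main
theorem~\cite[Theorem~1]{AN} says that if the map is nonexpansive and fixes
a point mass favored by the data, then the iterates approach that point mass
geometrically fast, with high probability.

The proof in~\cite[Section~5]{AN}, which is the only earlier one known to us,
rests on a comparison between two different Bayes updates. The comparison is
posed as a constrained supremum of a ratio over pairs of probability vectors.
It is reduced by duality to a problem in two real variables, which is solved
by a change of variables, convexity and quasi-convexity. An induction then
removes the deterministic maps one at a time, merging neighboring updates
through a semigroup identity.

In this note we replace all of these steps by two one-line inequalities for
the odds against the limiting state. No optimization problem, auxiliary
update or semigroup identity is needed. The last step, a standard tail bound
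for a sum of independent variables, is the same as in~\cite{AN}, and we
include its proof.

Working with posterior odds is an old idea. It underlies Shiryaev's
statistic for a single change point~\cite{Shi};
see~\cite[Section~III]{VB} for an account. Ratios of probabilities also serve
to remove the normalizing constant in filter stability, through Hilbert's
projective metric~\cite{AZ}, and in social learning~\cite{RJ}. The initial
odds appear in~\cite{AN} as well, once the induction there is finished. What
we add is the observation that an $\ell_1$ contraction toward a vertex,
linear or not, contracts the odds against that vertex by the same factor.
The odds can therefore be followed from the start.

Sections~\ref{sec:setup} and~\ref{sec:general} define the iteration and state
the theorem. Section~\ref{sec:mcp} derives the change point
application~\cite[Theorem~2]{AN}. The proof of the main theorem is in
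Section~\ref{sec:proof}, which can be read directly after
Section~\ref{sec:general}. Section~\ref{sec:proof:prop} proves a proposition
used only in the application, and the appendix proves the tail bound.

\section{Iterated Bayesian updates and their odds}\label{sec:setup}
We keep the notation of~\cite{AN}. Let $m=2^d$, and identify the set $\pcal_d$
of distributions on $\{0,1\}^d$ with the probability vectors
$x=(x^0,\dots,x^{m-1})$. Write $\|\cdot\|$ for the $\ell_1$ norm and
$\ez:=(1,0,\dots,0)$. The Bayes update of $x$ by a likelihood vector
$\thb\in\reals_+^m$ is
\[
  [q_{\thb}(x)]^i:=\frac{\thb^i x^i}{\sum_j \thb^j x^j},
  \qquad i=0,\dots,m-1,
\]
whenever the denominator is positive. Given $T:\pcal_d\to\pcal_d$ and
likelihood vectors $\thb_1,\thb_2,\dots$, the iteration is
\begin{equation}\label{eq:iter}
  Q_0(x)=x,\qquad Q_n(x)=q_{\thb_n}\big(T(Q_{n-1}(x))\big),\quad n\ge1 .
\end{equation}
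For $x\in\pcal_d$ with $x^0>0$, the \emph{odds} against state $0$ are
\[
  r(x):=\frac{1-x^0}{x^0}=\frac{\sum_{i\ge1}x^i}{x^0}.
\]
They control the distance to $\ez$, because
\begin{equation}\label{eq:dist}
  \|x-\ez\|=(1-x^0)+\sum_{i\ge1}x^i=2(1-x^0)
  \qquad\text{for all }x\in\pcal_d,
\end{equation}
and the right side is at most $2r(x)$ when $x^0>0$.

\section{The general convergence theorem}\label{sec:general}
Suppose that the likelihood vectors are normalized by $\thb_n^0=1$, and put
$\thb_n^*:=\max_{i\ge1}\thb_n^i$. Let $\lip_T$ be the Lipschitz constant of
$T$ for the $\ell_1$ norm. The sub-Gaussian norm of a real random variable
is $\sgnorm{Y}:=\inf\{C>0:\ \ex\exp(Y^2/C^2)\le2\}$.

\begin{thm}[Amini and Nguyen]\label{thm:main}
Let $T(\ez)=\ez$ and $\lip_T\le L\le1$, and let $x\in\pcal_d$ have $x^0>0$.
\begin{enumerate}
\item[(a)] For every sequence $\{\thb_n\}$ as above and every $n\ge0$,
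\[
  \|Q_n(x)-\ez\|\le 2\,\frac{1-x^0}{x^0}\,L^n\prod_{k=1}^n\thb_k^* .
\]
\item[(b)] Suppose that the variables $\log\thb_n^*$ are i.i.d., with mean at
most $-I_*<0$ and sub-Gaussian norm at most $\sigma_*\in(0,\infty)$. Then for
every $n\ge0$ and $\eps>0$, with probability at least
$1-\exp\big(-n\eps^2/(8\sigma_*^2)\big)$,
\[
  \|Q_n(x)-\ez\|\le 2\,\frac{1-x^0}{x^0}\,\big(Le^{-I_*+\eps}\big)^n .
\]
\end{enumerate}
\end{thm}

Part~(b) is Theorem~1 of~\cite{AN}, with the value $c=1/8$ for the absolute
constant left unspecified there. Part~(a) is an intermediate step of the
original proof. If $x^0=0$, the prefactor is infinite and there is nothing
to prove.

The following classical case suggests the argument.

\begin{exa}
Let the density of independent observations $X^1,X^2,\dots$ switch from $g$
to $f$ at a geometric time with parameter $\rho$. The posterior probabilities
of ``changed'' and ``not yet changed'' follow~\eqref{eq:iter} with $m=2$,
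$T(x)=\rho\,\ez+(1-\rho)x$ and $\thb_n=(1,\,g(X^n)/f(X^n))$. In terms of the
odds $r_n$ of the $n$th iterate, Shiryaev's recursion reads
\[
  r_n=\frac{(1-\rho)\,\thb_n^*\,r_{n-1}}{1+\rho\,r_{n-1}} .
\]
\end{exa}

Dropping the denominator gives $r_n\le L\,\thb_n^*\,r_{n-1}$ with
$L=\lip_T=1-\rho$. In Section~\ref{sec:proof} we check that this inequality
holds for every $m$ and every $T$ allowed by the theorem.

\section{Application to multiple change points}\label{sec:mcp}
We use the network model of~\cite{ANnet}. Let $(V,E)$ be a graph with
$V=\{1,\dots,d\}$. Let $\Et$ consist of the edges and the singletons $\{j\}$,
$j\in V$, and put $D:=|\Et|$. As in the proof of~\cite[Theorem~2]{AN}, we take
$D\ge2$.

The nodes carry independent geometric change points
$\lambda_j\in\{1,2,\dots\}$ with parameters $\rho_j\in(0,1]$. The state at
time $n$ is $Z^n:=(1\{\lambda_j\le n\})_{j\in V}$. For $z\in\{0,1\}^d$ and
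$e\in\Et$, write $z_e:=\max_{j\in e}z_j$. Given the change points, the
observations $X_e^n$ ($e\in\Et$, $n\ge1$) are independent, and $X_e^n$ has
density $f_e$ if $Z^n_e=1$ and density $g_e$ otherwise. The likelihood of state
$z$ at time $n$ is thus
\[
  \hv_n(z):=\prod_{e:\,z_e=1}f_e(X_e^n)\prod_{e:\,z_e=0}g_e(X_e^n).
\]
We give the index $0$ to the state $\one=(1,\dots,1)$, so that $\ez$ is the
point mass on the state in which every change has occurred.

\subsection{Exact and approximate algorithms}
For a distribution $u$ on $\{0,1\}$, let
$R_ju:=\rho_j\delta_1+(1-\rho_j)u$. This is the action of the Markov kernel
that keeps $1$ fixed and moves $0$ to $1$ with probability $\rho_j$. Writing
$M_jy$ for the $j$th marginal of $y\in\pcal_d$, define
\[
  \Tex(y):=(R_1\otimes\dots\otimes R_d)\,y,\qquad
  \Tap(y):=(R_1M_1y)\otimes\dots\otimes(R_dM_dy).
\]
The exact algorithm computes the posterior $y_n$ of $Z^n$ given all data up
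to time $n$. The approximate algorithm of~\cite{AN} carries only the
marginals from one step to the next. Its output is
\[
  \yt_n:=q_{\hv_n}\big(\Tap(\yt_{n-1})\big),\qquad
  \yt_0:=y_0=\delta_{(0,\dots,0)}.
\]

\subsection{Convergence of the algorithms}
We need the following form of~\cite[Proposition~1]{AN}, which we prove in
Section~\ref{sec:proof:prop}.

\begin{prop}\label{prop:alg}
The exact posteriors satisfy $y_n=q_{\hv_n}(\Tex(y_{n-1}))$. Almost surely,
$y_n$ and $\yt_n$ are well defined and give positive mass to $Z^n$. Both
$\Tex$ and $\Tap$ fix $\ez$, and
\[
  \lip_{\Tex}\le L_\rho:=1-\prod_{j}\rho_j,\qquad
  \lip_{\Tap}\le K_\rho:=\sum_{j}(1-\rho_j).
\]
\end{prop}

Fix $n_0\ge1$ and let $\Mn:=\{\max_j\lambda_j\le n_0\}$. Let
$Y_e:=\log(g_e(X)/f_e(X))$ with $X\sim f_e$, and put $I_e:=-\ex Y_e$ and
$I_{\min}:=\min_{e\in\Et}I_e$.

\begin{thm}\label{thm:mcp}
Suppose that there are constants $\sigma>0$ and $a_e\in\reals$ with
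$\sgnorm{Y_e-a_e}\le\sigma$ for all $e\in\Et$, and that
$I_*:=I_{\min}-4\sigma\sqrt{\log D}>0$. Let $n\ge1$ and $\eps>0$.
Conditionally on $\Mn$, with probability at least
$1-\exp\big(-n\eps^2/(8\sigma^2D^2)\big)$,
\[
  \|y_{n_0+n}-\ez\|\le 2\,r(y_{n_0})\,\big(L_\rho\exp(-I_*+\eps)\big)^n,
\]
and, if $K_\rho\le1$, also
\[
  \|\yt_{n_0+n}-\ez\|\le 2\,r(\yt_{n_0})\,\big(K_\rho\exp(-I_*+\eps)\big)^n .
\]
\end{thm}

\begin{proof}
Condition on $\Mn$. The variables $Y_e^k:=\log(g_e(X_e^k)/f_e(X_e^k))$, for
$e\in\Et$ and $k>n_0$, are then independent, and $Y_e^k$ has the law of $Y_e$.
For $k>n_0$ put $\thb_k:=\hv_k/\hv_k(\one)$, so that $q_{\thb_k}=q_{\hv_k}$.
The variables
\[
  W_k:=\log\thb_k^*=\max_{z\ne\one}\ \sum_{e:\,z_e=0}Y_e^k
\]
are i.i.d. Let $a$ be the same maximum with $a_e$ in place of $Y_e^k$. Then
$|W_k-a|\le\sum_e|Y_e^k-a_e|$, and hence $\sgnorm{W_k-a}\le D\sigma$.

To bound the mean, take $t:=\sqrt{\log D}/\sigma$. By Lemma~\ref{lem:subg} of
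the appendix,
\[
  \ex\exp(tY_e)\le\exp(-tI_{\min}+2\sigma^2t^2)=D^{-2}\exp(-tI_*)=:b .
\]
For $z\ne\one$ the set $\{e:z_e=0\}$ is nonempty. Jensen's inequality and
independence therefore give
\[
  \exp(t\,\ex W_k)\le\ex\exp(tW_k)
  \le\sum_{\emptyset\ne A\subseteq\Et}b^{|A|}
  =(1+b)^D-1\le 2Db\le\exp(-tI_*).
\]
The last two steps use $Db\le1$, the bound $\exp(u)-1\le2u$ on $[0,1]$, and
$D\ge2$. Thus $\ex W_k\le-I_*$.

By Lemma~\ref{lem:subg}, $\sum_{k=n_0+1}^{n_0+n}W_k\le n(-I_*+\eps)$ with the
stated probability. Since $Z^{n_0}=\one$, Proposition~\ref{prop:alg} lets us
apply Theorem~\ref{thm:main}(a) along almost every sample path, starting from
$y_{n_0}$ and, when $K_\rho\le1$, from $\yt_{n_0}$. This gives both bounds.
\end{proof}

Taking $a_e=0$ and $\sigma=\max_e\sgnorm{Y_e}$ yields~\cite[Theorem~2]{AN}, with
the constants there equal to $\kappa=4$ and $c=(\log2)/8$. We have departed
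from that paper in two ways. First, its estimate of $\ex W_k$ acquires a
factor $D$ that is omitted in a later line, so we have used a different
estimate. Second, we allow the shifts $a_e$, because Jensen's inequality gives
$I_e\le\sqrt{\log2}\,\sgnorm{Y_e}$. Without shifts, the hypothesis
$I_{\min}>\kappa\sigma\sqrt{\log D}$ therefore cannot hold for any $\kappa\ge1$.
With shifts it can. For $f_e=N(0,1)$ and $g_e=N(\mu,1)$, take $a_e=-\mu^2/2$
and $\sigma=|\mu|\sqrt{8/3}$; then $I_*>0$ once $|\mu|\ge14\sqrt{\log D}$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Let $y\in\pcal_d$ have $y^0>0$. Since $T$ fixes $\ez$, we have
$\|T(y)-\ez\|\le L\|y-\ez\|$. By~\eqref{eq:dist}, this says that
$1-[T(y)]^0\le L(1-y^0)$. As $L\le1$, it follows that $[T(y)]^0\ge y^0>0$.
Dividing,
\begin{equation}\label{eq:T}
  r(T(y))=\frac{1-[T(y)]^0}{[T(y)]^0}\le\frac{L(1-y^0)}{y^0}=L\,r(y).
\end{equation}
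Since $\thb_n^0=1$, the vector $q_{\thb_n}(y)$ is defined and has positive
$0$th coordinate. The normalizing constant cancels from its odds, so
\begin{equation}\label{eq:q}
  r(q_{\thb_n}(y))=\frac{\sum_{i\ge1}\thb_n^i\,y^i}{y^0}\le\thb_n^*\,r(y).
\end{equation}
Thus every iterate has positive $0$th coordinate, and
$r(Q_n(x))\le L\,\thb_n^*\,r(Q_{n-1}(x))$. Hence
\[
  \|Q_n(x)-\ez\|\le2\,r(Q_n(x))\le2\,r(x)\,L^n\prod_{k=1}^n\thb_k^*,
\]
which is~(a). Under the assumptions of~(b), the sub-Gaussian tail bound
(Lemma~\ref{lem:subg}) gives $\sum_{k=1}^n\log\thb_k^*\le n(-I_*+\eps)$ with
probability at least $1-\exp(-n\eps^2/(8\sigma_*^2))$. Substituting in~(a)
proves~(b). \qed

\section{Proof of Proposition~\ref{prop:alg}}\label{sec:proof:prop}

\subsection{The recursions}
The $\lambda_j$ are independent and memoryless, so $\{Z^n\}$ is a Markov chain
with kernel $R_1\otimes\dots\otimes R_d$. Given its path, the observations at
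different times are independent, and the law of those at time $n$ depends only
on $Z^n$. The law of $Z^n$ given the data up to time $n-1$ is therefore
$\Tex(y_{n-1})$, and the Bayes rule gives $y_n=q_{\hv_n}(\Tex(y_{n-1}))$. This
is the usual forward recursion of a hidden Markov model.

Almost surely, every realized transition $Z_j^{n-1}\to Z_j^n$ has positive
probability under $R_j$, and $\hv_n(Z^n)>0$. So if $y$ gives positive mass to
$Z^{n-1}$, then $\Tex(y)$ and $\Tap(y)$ give positive mass to $Z^n$. Their
updates by $\hv_n$ are then defined and do the same. The positivity claim
follows by induction from $y_0=\yt_0=\delta_{Z^0}$. Both maps fix $\ez$ because
$R_j\delta_1=\delta_1$.

\subsection{The Lipschitz constants}
For $\Tex$ we use Doeblin's argument, as~\cite{AN} does. From any state, the
chain moves to $\one$ with probability at least $p:=\prod_j\rho_j$. Subtracting
$p$ from each entry in row $0$ of the column-stochastic matrix of $\Tex$ leaves
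a nonnegative matrix $B$ with column sums $1-p$. For $x,y\in\pcal_d$, the
coordinates of $x-y$ sum to zero, so
\[
  \|\Tex(x)-\Tex(y)\|=\|B(x-y)\|\le(1-p)\|x-y\| .
\]

For $\Tap$, changing one factor at a time shows that
$\|\bigotimes_ju_j-\bigotimes_jv_j\|\le\sum_j\|u_j-v_j\|$ for probability
vectors $u_j,v_j$. Taking marginals does not increase $\ell_1$ distances, so
\[
  \|\Tap(x)-\Tap(y)\|\le\sum_j(1-\rho_j)\|M_jx-M_jy\|\le K_\rho\|x-y\| .
\]
This proves the proposition. \qed

\appendix

\section{The sub-Gaussian tail bound}
The following lemma and its proof by symmetrization are standard;
see~\cite[Section~2.3]{BLM}.

\begin{lem}\label{lem:subg}
Suppose that $\sgnorm{Y-a}\le\sigma$ for some $a\in\reals$ and $\sigma>0$. Then
$\ex\exp(t(Y-\ex Y))\le\exp(2\sigma^2t^2)$ for all $t\in\reals$. If
$Y_1,\dots,Y_n$ are independent copies of $Y$ and $\eps>0$, then
\[
  \pr\Big(\sum_{k=1}^n(Y_k-\ex Y)>n\eps\Big)
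  \le\exp\Big(-\frac{n\eps^2}{8\sigma^2}\Big).
\]
\end{lem}

\begin{proof}
By shifting and scaling, we may take $a=0$ and $\sigma=1$. Then
$\ex\exp(Y^2)\le2$, so $\ex Y^{2k}\le k!$ for $k\ge1$. Let $Y'$ be an
independent copy of $Y$. The difference $Y-Y'$ is symmetric, and Minkowski's
inequality gives $\ex(Y-Y')^{2k}\le4^kk!$. By Jensen's inequality and
$\binom{2k}{k}\ge2^k$,
\[
  \ex e^{t(Y-\ex Y)}\le\ex e^{t(Y-Y')}=\ex\cosh\big(t(Y-Y')\big)
  \le\sum_{k\ge0}\frac{(4t^2)^k\,k!}{(2k)!}
  \le\sum_{k\ge0}\frac{(2t^2)^k}{k!}=e^{2t^2}.
\]
By Markov's inequality and independence, the probability in the statement is
at most $\exp(-nt\eps+2nt^2)$ for every $t>0$. Take $t=\eps/4$.
\end{proof}

\end{document}
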